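# A short proof of the optimal order estimate for a multilevel preconditioner for regularized ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drăgănescu and Dupont constructed a W-cycle preconditioner for the Tikhonov regularization, with parameter $\beta$, of a smoothing operator that is discretized stably and to order $p$ on nested spaces. They proved that its spectral distance to the inverse Hessian is $O(h^{2p}/\beta^2)$, provided that the coarsest mesh size $h_0$ makes $h_0^p/\beta$ small and the coarsest solver is accurate enough. We give a short, self-contained proof of this theorem, with the same constants, and of the two-level estimate behind it. The proof consists of a bound on the derivative of a scalar function and one induction. It also yields the estimate $O(h^{2p}/\beta)$ when $h_0^p/\sqrt\beta$ is small, again for an accurate enough coarsest solver.

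## 1. Introduction

Let $\mathcal K$ be a compact operator on $L^2(\Omega)$. Tikhonov regularization replaces the ill-posed equation $\mathcal Ku=f$ by

$$
(I+\beta^{-1}\mathcal K^*\mathcal K)u=\beta^{-1}\mathcal K^*f,\qquad \beta>0. \tag{1.1}
$$

The operator on the left is called the Hessian. Applying it may require the solution of two partial differential equations, so one wants a preconditioner that leaves very few iterations to be done on the finest mesh.

Multilevel and two-level methods for (1.1) were studied by King [7], Rieder [9], and Hanke and Vogel [6]. Drăgănescu and Dupont [2] treated general stable discretizations of order $p$ and obtained two central results. The first [2, Theorem 4.1] places an additive two-level preconditioner within spectral distance $Ch^p/\beta$ of the discrete Hessian when $h$ is small. The second [2, Theorem 5.4] shows that a W-cycle based on Newton's iteration for the inverse attains the distance $8(Ch^p/\beta)^2$ from the inverse Hessian, for any number of levels. This requires a sufficiently fine coarsest level, solved with sufficient accuracy.

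The proof in [2] first develops a calculus for the spectral distance. It includes inequalities for the complex logarithm, an estimate for the Newton step, and a lemma on transfer between levels. One induction then keeps the errors in the range where the Newton estimate applies, and a second one solves a quadratic recurrence. The same scheme is followed in [3]. The simplest version known to us is that of Barker and Drăgănescu [1, Section 4], for symmetric operators and an exact coarsest solver. They shorten the two-level argument by comparing consecutive forward operators directly, as we also do. They still estimate a difference of Hessians and linearize the logarithm under a smallness assumption. For the multilevel estimate they quote the calculus from [2] and use two inductions.

Our proof rests on three observations.

1. Once all operators are extended to the finest space, the two-level preconditioner is just the preceding Hessian, and the W-cycle contains no transfer operators.
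2. The two-level estimate is the mean value theorem for $x\mapsto\ln(\beta+x^2)$. No difference of Hessians is estimated, and no smallness assumption is needed.
3. The error inherited from one level never exceeds the two-level bound on the next. This statement reproduces itself and gives the final estimate directly, so neither a preliminary induction nor a recurrence lemma is needed.

The second observation also replaces $\beta$ by $\sqrt\beta$ in the estimates. For discretizations by projection, the ratio of the approximation error to $\sqrt\beta$ already occurs in Rieder's analysis [9].

The preconditioners, the spectral distance, and the plan of combining a two-level bound with the squaring of the error are due to [2]. The squaring identity goes back to Schulz [10]. Its use with an operator that changes at each step is familiar from Newton–Moser methods [5], and deducing W-cycle bounds from two-level bounds is classical [4]. No result of these works is assumed below.

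Section 2 fixes the setting. Theorems 4.1 and 5.4 of [2] are proved in Sections 3 and 4, respectively. Section 5 shows by an example that the restriction $h_0^p\lesssim\sqrt\beta$ cannot in general be weakened in order. We do not discuss the non-orthogonal restriction operators of [2, Section 4.2].

## 2. Notation and problem formulation

Let $\Omega\subset\mathbb R^d$ be open. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\Omega)$, and $\|\cdot\|_{-p}$ for the norm dual to that of $H^p(\Omega)\cap H^1_0(\Omega)$. Let $V_0\subset V_1\subset\cdots\subset H_0^1(\Omega)$ be finite dimensional spaces with mesh sizes $h_i=2^{-i}h_0$ and $L^2$-orthogonal projections $\pi_i$. Let $\mathcal K_i\in L(V_i)$ be discretizations of $\mathcal K$.

**Condition 2.1.** There are constants $p,C_1,C_2>0$ such that, for every $i\ge0$,

- **[a]** $\|\mathcal K_iu\|\le C_1\|u\|$ for $u\in V_i$;
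- **[b]** $\|(\mathcal K-\mathcal K_i)u\|\le C_1h_i^p\|u\|$ for $u\in V_i$;
- **[c]** $\|(I-\pi_i)u\|_{-p}\le C_2h_i^p\|u\|$ for $u\in L^2(\Omega)$;
- **[d]** $\|\mathcal Ku\|\le C_1\|u\|_{-p}$ for $u\in L^2(\Omega)$.

This is Condition 2.1 of [2] without its requirements on the adjoints.

### 2.1. The preconditioners and the spectral distance

The discrete Hessian and, for $i\ge1$, its two-level approximation are the operators on $V_i$ given by

$$
H_i=I+\beta^{-1}\mathcal K_i^*\mathcal K_i,\qquad M_i=H_{i-1}\pi_{i-1}+(I-\pi_{i-1}). \tag{2.1}
$$

Both are symmetric and positive definite. Starting from a coarsest solver $B_0\in L(V_0)$, the multilevel preconditioner $B_i\in L(V_i)$ is defined by

$$
B_i=2G_i-G_iH_iG_i,\qquad G_i=B_{i-1}\pi_{i-1}+(I-\pi_{i-1}). \tag{2.2}
$$

In [2] it is called MLAS and is denoted by $K_\beta^{h_i}$.

Let $L_+(V_i)$ be the set of operators $S$ on $V_i$ with $\langle Su,u\rangle>0$ for $u\ne0$. The spectral distance of $S,T\in L_+(V_i)$ is

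$$
d_i(S,T)=\sup_{0\ne u\in V_i^{\mathbb C}}\left|\ln\frac{\langle Su,u\rangle}{\langle Tu,u\rangle}\right|,
$$

where $V_i^{\mathbb C}$ is the complexification and $\ln$ is the principal branch. The quantity to be estimated is

$$
\varepsilon_i=d_i(B_i,H_i^{-1}).
$$

For symmetric $S$ and real $x,y$ we have $\langle S(x+\mathrm iy),x+\mathrm iy\rangle=\langle Sx,x\rangle+\langle Sy,y\rangle$. Hence, for symmetric $S,T\in L_+(V_i)$ and $t\ge0$,

$$
d_i(S,T)\le t\iff e^{-t}T\le S\le e^tT, \tag{2.3}
$$

in the sense of real quadratic forms. Recall that inversion reverses this order. Indeed, $S\le T$ means $\|S^{1/2}T^{-1/2}\|\le1$, and $T^{-1}\le S^{-1}$ is the same bound for the adjoint.

### 2.2. Extension to the finest space

Fix an arbitrary finest level $l$ and put $V=V_l$. For $i\le l$, we extend $\mathcal K_i$ by zero, and $H_i,M_i,G_i,B_i$ by the identity, on the orthogonal complement of $V_i$ in $V$. We keep the same names, and $d_i$ continues to refer to the restrictions to $V_i$. For two operators extended by the identity, the inequalities in (2.3) hold on $V_i$ if and only if they hold on $V$.

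On $V$ we have $G_i=B_{i-1}$, and the definitions (2.1) and (2.2) become

$$
H_i=I+\beta^{-1}\mathcal K_i^*\mathcal K_i,\qquad M_i=H_{i-1},\qquad B_i=2B_{i-1}-B_{i-1}H_iB_{i-1}. \tag{2.4}
$$

Each identity holds on $V_i$ by definition and reads $I=I$ on the complement. Since $l$ is arbitrary, it suffices to prove the theorems below for $i\le l$.

## 3. The two-level preconditioner

The following theorem contains [2, Theorem 4.1] and places no restriction on the mesh size.

**Theorem 3.1.** *Assume Condition 2.1, and let $c=(1+2^p)C_1(1+C_2)$ and $C=2C_1c$. Then, for all $\beta>0$ and $i\ge1$,*

$$
d_i(H_i,M_i)\le\min\left\{\frac C\beta,\frac c{\sqrt\beta}\right\}h_i^p. \tag{3.1}
$$

*Proof.* Let $u\in V$ be a unit vector. By [b], [c] and [d], for $j\le l$,

$$
\|\mathcal K_ju-\mathcal Ku\|\le\|(\mathcal K_j-\mathcal K)\pi_ju\|+\|\mathcal K(I-\pi_j)u\|\le C_1(1+C_2)h_j^p.
$$

Thus the numbers $\|\mathcal K_iu\|$ and $\|\mathcal K_{i-1}u\|$ differ by at most $ch_i^p$. By [a], they lie in $[0,C_1]$. With $\varphi(x)=\ln(\beta+x^2)$, (2.4) gives

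$$
\ln\frac{\langle H_iu,u\rangle}{\langle M_iu,u\rangle}=\varphi(\|\mathcal K_iu\|)-\varphi(\|\mathcal K_{i-1}u\|).
$$

On $[0,C_1]$ we have

$$
0\le\varphi'(x)=\frac{2x}{\beta+x^2}\le\min\left\{\frac{2C_1}\beta,\frac1{\sqrt\beta}\right\}.
$$

The mean value theorem and (2.3) yield (3.1). $\square$

## 4. The multilevel preconditioner

We state the multilevel estimate for an arbitrary two-level constant, so that it applies to the constant of [2] as well as to those of Theorem 3.1.

**Theorem 4.1.** *Let $a_i=\kappa h_i^p$, where $\kappa>0$ is any number such that $d_i(H_i,M_i)\le a_i$ for all $i\ge1$. Suppose that $B_0\in L_+(V_0)$ and*

$$
a_0\le\tfrac18,\qquad \varepsilon_0\le a_1. \tag{4.1}
$$

*Then $B_i\in L_+(V_i)$ and $\varepsilon_i\le8a_i^2$ for all $i\ge1$.*

We first draw the consequences. Part (i) below is [2, Theorem 5.4], with the constants as they appear in its proof; see [2, (5.19)].

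**Corollary 4.2.** *Assume Condition 2.1, and let $B_0\in L_+(V_0)$.*

*(i) Let $C$ be the constant of Theorem 3.1, or any other positive constant with $d_i(H_i,M_i)\le Ch_i^p/\beta$ for all $i\ge1$. If*

$$
Ch_0^p/\beta\le\min\{0.1,\,2^{-(p+3)}\}\qquad\text{and}\qquad\varepsilon_0\le8(Ch_0^p/\beta)^2,
$$

*then, for all $i\ge0$, we have $B_i\in L_+(V_i)$ and*

$$
d_i(B_i,H_i^{-1})\le8C^2\frac{h_i^{2p}}{\beta^2}.
$$

*(ii) Let $c$ be as in Theorem 3.1. If $ch_0^p/\sqrt\beta\le1/8$ and $\varepsilon_0\le ch_1^p/\sqrt\beta$, then, for all $i\ge1$, we have $B_i\in L_+(V_i)$ and*

$$
d_i(B_i,H_i^{-1})\le8c^2\frac{h_i^{2p}}{\beta}.
$$

*Proof.* For (i), take $\kappa=C/\beta$. Then $a_0\le1/8$ and $\varepsilon_0\le8a_0^2\le2^{-p}a_0=a_1$, so Theorem 4.1 applies. The case $i=0$ is a hypothesis. For (ii), take $\kappa=c/\sqrt\beta$, which is admissible by Theorem 3.1. $\square$

### 4.1. A symmetric coarsest solver

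This case includes the exact solver $B_0=H_0^{-1}$. It is the case covered by the argument in [2], whose Lemma 5.1 assumes symmetry.

*Proof of Theorem 4.1 for symmetric $B_0$.* The induction hypothesis is that $B_{i-1}$ is symmetric positive definite and $\varepsilon_{i-1}\le a_i$. It holds for $i=1$ by (4.1).

Write $a=a_i\le1/8$ and $H=H_i$. The induction hypothesis and the inverted two-level bound read

$$
e^{-a}H_{i-1}^{-1}\le B_{i-1}\le e^aH_{i-1}^{-1},\qquad e^{-a}H^{-1}\le H_{i-1}^{-1}\le e^aH^{-1}. \tag{4.2}
$$

The eigenvalues of $H^{1/2}B_{i-1}H^{1/2}$ therefore lie in $[e^{-2a},e^{2a}]$. Hence the symmetric operator $E=I-H^{1/2}B_{i-1}H^{1/2}$ satisfies

$$
\|E\|\le e^{2a}-1\le s,\qquad\text{where } s=\frac{2a}{1-2a}\le\frac13.
$$

By (2.4),

$$
H^{1/2}B_iH^{1/2}=2(I-E)-(I-E)^2=I-E^2. \tag{4.3}
$$

So $B_i$ is symmetric and $(1-s^2)H^{-1}\le B_i\le H^{-1}$. In particular, $B_i$ is positive definite and $\varepsilon_i\le-\ln(1-s^2)$. Finally,

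$$
-\ln(1-s^2)\le\frac{s^2}{1-s^2}=\frac{4a^2}{1-4a}\le8a_i^2=8a_{i-1}a_{i+1}\le a_{i+1}. \tag{4.4}
$$

This gives both the asserted estimate and the induction hypothesis for the next level. $\square$

**Remark 4.3.** In computations the Newton step is omitted on the finest level [2, Section 7], so the preconditioner is $G_i$. Under the hypotheses of Theorem 4.1 with $B_0$ symmetric, (4.2) already shows that $d_i(G_i,H_i^{-1})\le2a_i$.

### 4.2. A non-symmetric coarsest solver

The statement of [2, Theorem 5.4] does not mention symmetry, so we check that the same induction works without it. The only new ingredient is the quadratic case of Berger's power inequality (see [8]), whose elementary proof is included.

*Proof of Theorem 4.1 for general $B_0$.* For $0\ne u\in V^{\mathbb C}$, let $q_i(u)=\langle B_iu,u\rangle/\langle H_i^{-1}u,u\rangle$. The induction hypothesis is now

$$
|q_{i-1}(u)-1|\le e^{a_i}-1\quad\text{for all }u. \tag{4.5}
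$$

For $i=1$ and $u\in V_0^{\mathbb C}$, it follows from $\varepsilon_0\le a_1$ and $|e^z-1|\le e^{|z|}-1$. Adding to $u$ a vector orthogonal to $V_0$ leaves $\langle(B_0-H_0^{-1})u,u\rangle$ unchanged and does not decrease $\langle H_0^{-1}u,u\rangle$. Thus (4.5) holds on all of $V^{\mathbb C}$ for $i=1$.

Define $a,H,E,s$ as before. The second pair of inequalities in (4.2) remains valid, as do (4.3) and (4.4). Given a unit vector $v\in V^{\mathbb C}$, put $u=H^{1/2}v$ and $\tau=\langle H_{i-1}^{-1}u,u\rangle\in[e^{-a},e^a]$. Then

$$
|\langle Ev,v\rangle|=|1-\tau q_{i-1}(u)|\le\tau|1-q_{i-1}(u)|+|1-\tau|\le e^{2a}-1\le s.
$$

Now fix $v$ and choose $|\zeta|=1$ with $\zeta^2\langle E^2v,v\rangle\ge0$. Write $\zeta E=P+\mathrm iQ$ with $P,Q$ Hermitian. The preceding bound holds for all unit vectors, so $\|P\|\le s$. By (4.3),

$$
|1-q_i(u)|=|\langle E^2v,v\rangle|=\operatorname{Re}\langle(P+\mathrm iQ)^2v,v\rangle=\|Pv\|^2-\|Qv\|^2\le s^2<1.
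$$

By homogeneity this holds for all $u\ne0$. Hence $B_i\in L_+(V_i)$, and the power series of the logarithm gives $\varepsilon_i\le-\ln(1-s^2)$. Now (4.4) yields $\varepsilon_i\le8a_i^2$. It also yields $s^2\le a_{i+1}\le e^{a_{i+1}}-1$, which proves (4.5) for the next level. $\square$

## 5. An example

Let $\Omega=(0,\pi)$ and $p=2$, and let $\mathcal K$ be the inverse of $-d^2/dx^2$ with Dirichlet conditions, so that $\mathcal K\sin kx=k^{-2}\sin kx$. For an integer $N\ge1$ take

$$
h_0=1/N,\qquad V_i=\operatorname{span}\{\sin kx:1\le k\le1/h_i\},\qquad\mathcal K_i=\mathcal K|_{V_i}.
$$

The norms $\|u\|_{-2}$ and $\|\mathcal Ku\|$ are equivalent, so Condition 2.1 holds with constants independent of $N$.

The function $u=\sin2Nx$ lies in $V_1$ and is orthogonal to $V_0$. Thus $G_1u=u$ and $H_1u=(1+h_1^4/\beta)u$, and therefore

$$
B_1u=(1-h_1^4/\beta)u.
$$

Whatever the coarsest solver, $B_1$ fails to be positive definite once $h_0^2\ge4\sqrt\beta$. For this problem, the restriction on $h_0$ in Corollary 4.2(ii) is necessary up to a constant factor.
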